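# Generic primal-dual solvability in continuous linear programming over Banach spaces

Claude

*Autonomous unpublished manuscript*

We consider linear programs whose variable ranges over an infinite-dimensional Banach space $X$ and whose constraints depend weak\*-continuously on an index in an infinite compact metric space $T$. They are paired with their duals over measures, and all the data may be perturbed uniformly. For $X=\mathbb R^n$, Goberna and Todorov proved that most bounded (finite-valued) problems have non-empty bounded primal and dual optimal sets. We determine all the pairs $(X,T)$ for which this remains true. The property holds on a residual set of bounded problems if and only if $X$ is separable, $X$ contains no copy of $\ell_1$, $T$ is uncountable, and $X$ does not embed in the space of continuous functions vanishing on the perfect kernel of $T$. For $T=[0,1]$ only the first two conditions remain. Under these conditions most bounded problems are well posed, with unique primal and dual solutions, even if $X$ lacks the Radon–Nikodým property. The property holds on an open dense set of bounded problems if and only if $X$ is separable and reflexive and $T$ is uncountable.

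## 1 Introduction

Let $X$ be a real Banach space, infinite-dimensional unless otherwise stated, and let $T$ be an infinite compact Hausdorff space. A bounded operator $A:X\to\mathcal C(T)$ amounts to a weak\*-continuous family of functionals $a_t\in X^*$, with $(Ax)(t)=a_t(x)$ and $\|A\|=\sup_t\|a_t\|$. Each parameter
$$\pi=(A,b,c)\in\Pi:=\mathcal L(X,\mathcal C(T))\times\mathcal C(T)\times X^*$$
defines the dual pair
$$
\begin{aligned}
P:\ &\operatorname{Min}\ c(x) &&\text{s.t. } a_t(x)\ge b_t,\ t\in T,\\
D:\ &\operatorname{Max}\ \mu(b) &&\text{s.t. } A^*\mu=c,\ \mu\in\mathcal M_+(T).
\end{aligned}
$$
Here $\mathcal M_+(T)$ is the cone of finite positive Radon measures and $\mu(f)=\int f\,d\mu$. We give $\Pi$ the norm $\max\{\|A\|,\|b\|,\|c\|\}$. When $X=\mathbb R^n$, $P$ is a continuous linear semi-infinite program, and Carathéodory's theorem reduces $D$ to Haar's dual problem, in which $\mu$ has finite support. Problems with infinitely many variables arise in approximation, mass transfer and optimal control (see [2]).

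We follow the notation of [9]. Thus $\Pi_B^P$ and $\Pi_B^D$ are the classes of parameters with finite primal and dual optimal value, and $\Pi_1=\Pi_B^P\cap\Pi_B^D$. The class $\Pi_1^1$ consists of the parameters whose two optimal sets are non-empty and bounded. We call the elements of $\Pi_B:=\Pi_B^P\cup\Pi_B^D$ *bounded*. A subset of $\Pi_B$ is *residual* if its complement in $\Pi_B$ is meagre in the relative topology.

For $X=\mathbb R^n$, Goberna and Todorov [9] proved that $\Pi_1^1$ is open and dense in $\Pi_B$. Their proof builds on [10], and generic uniqueness of the primal solution goes back to [21] and [6]. The argument rests on two facts: $\operatorname{int}\Pi_1$ is dense in $\Pi_B$, and the problems in $\operatorname{int}\Pi_1$ have compact level sets. In infinite dimensions the second fact is lost, and the first turns out to depend on the space.

The stability of infinite linear systems and programs has been studied in [5], [14] and [8], among other works. Generic existence of solutions is well understood when only the objective is perturbed. By results of Phelps, Bourgain and Stegall, a separable space has the Radon–Nikodým property exactly when, for each non-empty closed bounded convex set, most functionals attain their minimum on it (see [4], [20]). Generic well-posedness of convex programs is proved in [11] for perturbations of the cost and the right-hand side, and in [12] and [13] for classes that allow non-linear perturbations.

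In this paper we determine, for metrizable $T$ and arbitrary $X$, when the theorem of [9] holds in the residual sense and when it holds in the open dense sense. Table 1 gives the answer for a compact metric space without isolated points, such as $[0,1]$.

| Infinite-dimensional $X$ | Examples | $\Pi_1^1$ is residual in $\Pi_B$ | $\Pi_1^1$ contains an open dense subset of $\Pi_B$ |
|---|---|---|---|
| separable, reflexive | $\ell_2$, $L_p[0,1]$ for $1<p<\infty$ | yes | yes |
| separable, non-reflexive, no copy of $\ell_1$ | $c_0$, the James tree space | yes | no |
| all others | $\ell_1$, $L_1[0,1]$, $\mathcal C[0,1]$ | no | no |

Table 1

The Radon–Nikodým property is thus neither necessary nor sufficient, since $c_0$ lacks it and $\ell_1$ has it. The positive result comes from a theorem of Bourgain on spaces without $\ell_1$. It provides finitely many groups of constraints whose average is almost constant in norm. A small perturbation of these groups creates a vertex of the feasible set near which all almost optimal points must lie.

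Section 2 collects the tools. Section 3 treats separable spaces without $\ell_1$, for the most part over arbitrary compact Hausdorff index sets. Section 4 describes three obstructions for metrizable $T$, and Section 5 shows that they are the only ones.

## 2 Preliminaries

The closed unit ball of $X$ is $B_X$, and $f^+$, $f^-$ are the positive and negative parts of $f$. An *embedding* is a bounded operator that is bounded below. The *perfect kernel* $K$ of $T$ is its largest subset without isolated points, and it is closed. If $T$ is metrizable, then $T\setminus K$ is countable, and $K\neq\emptyset$ exactly when $T$ is uncountable. For an open set $S\subset T$ we identify $\mathcal C_0(S)$ with the functions in $\mathcal C(T)$ that vanish off $S$.

We use the following published results.

**LEMMA 2.1**

*(i) (Bourgain; see [7, Chapter VI] and [3, Corollary 2.14].) Suppose that $X$ contains no copy of $\ell_1$. Let $C\subset X^*$ be non-empty, convex and weak\*-compact, and let $\varepsilon>0$. Then some convex combination $\sum_{i=1}^m\lambda_iS_i$ of weak\* slices of $C$ has norm diameter less than $\varepsilon$. A weak\* slice is a non-empty set of the form $\{f\in C: f(x)>\alpha\}$ with $x\in X$.*

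*(ii) (Pełczyński [16].) If $X$ is separable and contains a copy of $\ell_1$, then some bounded operator maps $X$ onto $\mathcal C[0,1]$.*

*(iii) (Odell and Rosenthal [15].) If $X$ is separable and contains no copy of $\ell_1$, then each element of $X^{**}$ is the weak\* limit of a sequence in $X$.*

*(iv) (Simons [19].) Let $(u_n)$ be a uniformly bounded sequence of real functions on a non-empty set $E$. Suppose that $\sum_n\lambda_nu_n$ attains its infimum on $E$ whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then*
$$\inf_E\,\liminf_n u_n\le\sup\{\inf_E u: u\in\operatorname{conv}\{u_n\}\}.$$

*(v) (See [17, §8].) A non-empty compact Hausdorff space without isolated points maps continuously onto $[0,1]$. A countably infinite compact Hausdorff space is homeomorphic to the ordinal interval $[1,\omega^\xi m]$, where $\xi\geq1$ is the order of its last non-empty derived set and $m$ is the cardinality of that set.*

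Given $\pi$, write $M=A^*\mathcal M_+(T)$, so that $D$ is consistent exactly when $c\in M$. If $x$ and $\mu$ are feasible, then
$$c(x)-\mu(b)=\mu(Ax-b)\ge0. \tag{1}$$
The *Slater condition* holds if $A\bar x\ge b+\sigma$ for some $\bar x\in X$ and $\sigma>0$. In that case (1) gives
$$\sigma\mu(T)\le c(\bar x)-\mu(b) \tag{2}$$
for every dual feasible $\mu$.

Under the Slater condition, the standard duality theorem (see [2, Chapter 3], [18]) says that $\pi\in\Pi_B$ if and only if $c\in M$. In that case both problems have the same value $v(\pi)$, and $D$ is solvable. The dual optimal set is then bounded by (2). By (1), each dual solution is carried by the set of indices active at any primal solution.

We call $\pi$ *regular* if it satisfies the Slater condition and $c$ belongs to the norm interior of $M$. The class of regular parameters is denoted by $\Pi_R$. For $\pi\in\Pi_R$ and $\eta>0$, put
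$$L(\pi,\eta)=\{x\in X: Ax\ge b-\eta,\ c(x)\le v(\pi)+\eta\}.$$
The next lemma gathers standard stability properties.

**LEMMA 2.2** *(i) $\Pi_R=\operatorname{int}\Pi_1$. A parameter is regular if and only if it satisfies the Slater condition and there is $\kappa>0$ such that*
$$\|x\|\le\kappa\big(c(x)^++\|(Ax)^-\|\big)\quad\text{for all }x\in X. \tag{3}$$

*(ii) On $\Pi_R$, the function $v$ is continuous and the sets $L(\pi,1)$ are locally uniformly bounded.*

*(iii) Let $\pi_r\to\pi$ in $\Pi_R$ and let $\mu_r$ be a dual solution of $\pi_r$. Then $(\mu_r)$ is bounded, and its weak\* cluster points are dual solutions of $\pi$.*

*Proof* (i) Perturbing $b$ and $c$ shows that $\operatorname{int}\Pi_1\subset\Pi_R$. Let $\pi$ be regular and put $Z=\{x:c(x)\le1,\ Ax\ge-1\}$. Given $f\in X^*$, there are $\varepsilon>0$ and $\mu\ge0$ with $c-\varepsilon f=A^*\mu$. Hence $\varepsilon f\le1+\mu(T)$ on $Z$. So $Z$ is weakly bounded, and therefore bounded. This gives (3) by homogeneity.

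Conversely, the Slater condition and (3) persist under small perturbations, with $2\kappa$ in place of $\kappa$. They imply that the primal level sets are bounded, so the primal value is finite. By duality, they imply $\pi\in\operatorname{int}\Pi_1$.

(ii) On a bounded neighbourhood of $\pi$ we may use the same $\bar x$, $\sigma$ and $\kappa$. There $v(\pi')\le c'(\bar x)$, so (3) bounds the sets $L(\pi',1)$ in norm by a common constant $R$. Let $\pi'$ and $\pi''$ lie in this neighbourhood at a small distance $d$, and put $\theta=(R+1)d/\sigma$. If $x\in L(\pi',1)$ is feasible for $\pi'$, then $(1-\theta)x+\theta\bar x$ is feasible for $\pi''$. Hence $v(\pi'')\le v(\pi')+Cd$ for a fixed constant $C$. By symmetry, $v$ is locally Lipschitz.

(iii) Boundedness follows from (2). It remains to pass to the limit in $\mu_r(A_rx)=c_r(x)$ and $\mu_r(b_r)=v(\pi_r)$. □

We call a regular parameter *well posed* if $\operatorname{diam}L(\pi,\eta)\to0$ as $\eta\to0$, and we write $\Pi_W$ for the class of these parameters. By completeness, a well-posed parameter has a unique primal solution. Hence $\Pi_W\subset\Pi_1^1$.

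If $\pi\in\Pi_R$ and $0<\eta\le1$, Lemma 2.2(ii) gives $L(\pi',\eta/2)\subset L(\pi,\eta)$ for all $\pi'$ near $\pi$. This has two consequences. First, if $\pi_r\to\pi\in\Pi_W$, $\eta_r\to0$ and $x_r\in L(\pi_r,\eta_r)$, then $x_r$ converges in norm to the solution of $\pi$. Second, the sets
$$\{\pi\in\Pi_R:\operatorname{diam}L(\pi,\eta)<1/k\text{ for some }\eta>0\}$$
are open, so $\Pi_W$ is a $G_\delta$ subset of $\Pi$. This is the usual scheme for generic well-posedness (compare [13]). The difficulty lies in proving density.

**LEMMA 2.3** *Every bounded parameter is a limit of parameters that satisfy the Slater condition and have a consistent dual problem.*

*Proof* Suppose first that $\pi\in\Pi_B^D$, and let $\varepsilon>0$. If $(A,b-\varepsilon,c)$ failed the Slater condition, we could separate $A(X)$ from the open convex set $\{f:f>b-\varepsilon\}$. This would give a probability measure $\nu$ with $A^*\nu=0$ and $\nu(b)\ge\varepsilon$. Then $D$ would be unbounded. So $(A,b-\varepsilon,c)$ has the required properties.

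Now let $\pi\in\Pi_B^P$, and let $x_0$ be feasible. Suppose that no probability measure $\nu$ satisfies $A^*\nu=0$. Weak\* separation then gives $y$ with $Ay>0$ on $T$. Thus $\pi$ satisfies the Slater condition, and $c\in M$ by duality. If such a $\nu$ exists, put
$$A'x=Ax+\varepsilon c(x),\qquad b'=b+\varepsilon c(x_0)-\varepsilon .$$
Then $x_0$ is a Slater point of $(A',b',c)$, and $A'^*(\nu/\varepsilon)=c$. □

## 3 The class of well-posed parameters

The next lemma provides the basic perturbation.

**LEMMA 3.1** *Let $X$ be separable and contain no copy of $\ell_1$. Let $V\subset T$ be an open set that meets $K$, let $A\in\mathcal L(X,\mathcal C(T))$, and let $\varepsilon>0$. Then there are an operator $A'$ and a functional $g\in X^*$, with $\|A'-A\|\le2\varepsilon$ and $\|g\|\le\|A\|$, such that*
$$\inf_{t\in V}(A'h)(t)\le g(h)-\varepsilon\|h\|\quad\text{for all }h\in X. \tag{4}$$
*Moreover, let $\mu\ge0$ be carried by $V$, let $\rho>0$, and put $c'=A'^*\mu+\rho g$. If $\eta\ge0$ and $A'h\ge-\eta$ on $V$, then*
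$$\rho\varepsilon\|h\|\le c'(h)+\eta\,(\mu(T)+\rho). \tag{5}$$

*Proof* Let $C$ be the weak\*-closed convex hull of $\{a_t:t\in V\cap K\}$. Take slices $S_i$ and weights $\lambda_i$ as in Lemma 2.1(i), and fix $g\in\sum_i\lambda_iS_i$.

Every slice of $C$ contains one of the points that generate $C$. So the sets $V_i=\{t\in V\cap K:a_t\in S_i\}$ are non-empty and open in $K$, and hence infinite. We can therefore choose pairwise disjoint compact sets $K_i\subset V_i$, each the closure of a non-empty open subset of $K$. They have no isolated points. By Lemma 2.1(v) and Tietze's theorem, there is a continuous $\theta:T\to[0,1]$ with $\theta(K_i)=[0,1]$ for every $i$.

As in the Banach–Mazur theorem, there is a weak\*-continuous surjection $u:[0,1]\to B_{X^*}$. It is obtained by mapping the Cantor set onto this compact metrizable ball and extending affinely over the gaps. Define $A'$ by
$$a'_t=a_t+2\varepsilon\,u(\theta(t)).$$
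Given $h$, choose $r\in[0,1]$ with $u(r)(h)=-\|h\|$, and then $t_i\in K_i$ with $\theta(t_i)=r$. Since $\|\sum_i\lambda_ia_{t_i}-g\|<\varepsilon$, we have
$$\sum_i\lambda_ia'_{t_i}(h)\le g(h)+\varepsilon\|h\|-2\varepsilon\|h\|.$$
This proves (4).

If $A'h\ge-\eta$ on $V$, then (4) gives $\varepsilon\|h\|\le g(h)+\eta$. Also
$$\rho g(h)=c'(h)-\mu(A'h)\le c'(h)+\eta\mu(T).$$
These two inequalities give (5). □

**COROLLARY 3.2** *If $X$ is separable and contains no copy of $\ell_1$, and $K\ne\emptyset$, then $\Pi_R$ is dense in $\Pi_B$.*

*Proof* By Lemma 2.3 it suffices to approximate a parameter $\pi$ that satisfies the Slater condition and has $c=A^*\mu$ with $\mu\ge0$. Apply Lemma 3.1 with $V=T$ and $\rho=\varepsilon$. Then $(A',b,c')\to\pi$ as $\varepsilon\to0$, so the Slater condition holds for small $\varepsilon$. Taking $\eta=\|(A'h)^-\|$ in (5) gives (3). □

To create a vertex at an almost optimal point, we need an almost active index in $K$. The next lemma finds one. Its first step adapts the idea of Veech's proof of Sobczyk's theorem [22].

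**LEMMA 3.3** *Suppose that $K\neq\emptyset$ and that $X$ is separable and does not embed in $\mathcal C_0(T\setminus K)$. Given $\pi\in\Pi_R$ and $\gamma>0$, there is a feasible $x_0$ such that*
$$c(x_0)\le v(\pi)+\gamma\qquad\text{and}\qquad\min_K(Ax_0-b)\le2\gamma .$$

*Proof* Write $m(y)=\min_K(Ay-b)$. Let $C\subset X^*\times\mathbb R$ be the weak\*-closed convex hull of $\{(a_t,b_t):t\in K\}$, and take a closed ball containing all the points $(a_t,b_t)$, $t\in T$. In the weak\* topology this ball is affinely homeomorphic to a compact convex subset of $\ell_2$, because $X$ is separable. The nearest point map of $\ell_2$ therefore gives a continuous retraction of the ball onto $C$.

Composing the data with this retraction, we obtain data $(\tilde A,\tilde b)$ that agree with $(A,b)$ on $K$ and satisfy
$$\tilde Ay-\tilde b\ge m(y)\ \text{ on }T,\quad\text{for all }y\in X.$$
In particular, $B=A-\tilde A$ maps $X$ into $\mathcal C_0(T\setminus K)$.

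Choose $x$ and $\sigma\in(0,\gamma]$ with $Ax\ge b+\sigma$ and $c(x)\le v(\pi)+\gamma$. We may assume $m(x)>2\gamma$, since otherwise $x_0=x$ works. The function $e=Bx-b+\tilde b$ vanishes on $K$. Take $\chi\in\mathcal C_0(T\setminus K)$ with $0\le\chi\le1$ and $\chi=1$ on $\{|e|\ge\gamma\}$.

Let $R$ exceed the diameter of the set of feasible $y$ with $c(y)\le v(\pi)+\gamma$. This diameter is finite by (3). The operator
$$Uh=\chi Ah+(1-\chi)Bh$$
maps $X$ into $\mathcal C_0(T\setminus K)$, so it is not an embedding. Choose a unit vector $h$ with $\|Uh\|\le\sigma/R$. Changing its sign if necessary, assume $c(h)\le0$.

For $y=x+\tau h$ with $0\le\tau\le R$, we have $c(y)\le v(\pi)+\gamma$ and
$$Ay-b=\chi(Ax-b)+(1-\chi)(\tilde Ay-\tilde b+e)+\tau Uh.$$
If $m(y)\ge2\gamma$, the first two terms add up to at least $\sigma$, so $y$ is feasible. For $\tau=R$ this is impossible by the choice of $R$. Hence $m(x+Rh)<2\gamma<m(x)$. An intermediate $\tau$ gives $m(y)=2\gamma$, and we take $x_0=y$. □

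**THEOREM 3.4** *Suppose that $K\ne\emptyset$ and that $X$ is separable, contains no copy of $\ell_1$, and does not embed in $\mathcal C_0(T\setminus K)$. Then $\Pi_W$ is a $G_\delta$ subset of $\Pi$ that is dense in $\Pi_B$.*

*Proof* By Corollary 3.2 it suffices to approximate a regular parameter $\pi$. Let $\mu$ be a dual solution of $\pi$ and let $0<\rho<1/2$. Take $x_0$ from Lemma 3.3 with $\gamma=\rho^2$, and put
$$s=Ax_0-b\ge0,\qquad V=\{t:s(t)<\rho\},\qquad \mu_1=\mu|_V. \tag{6}$$
The set $V$ meets $K$, since $2\rho^2<\rho$. By (1) we have $\mu(s)\le\rho^2$, so $\mu(T\setminus V)\le\rho$.

Apply Lemma 3.1 with $\varepsilon=\rho/(1+\|x_0\|)$. Define $\pi'=(A',b',c')$ by
$$b'=A'x_0-(s-\rho)^+,\qquad c'=A'^*\mu_1+\rho g.$$
Then
$$\|A'-A\|\le2\rho,\qquad\|b'-b\|\le3\rho,\qquad\|c'-c\|\le2\rho\,(\mu(T)+\|A\|).$$
So $\pi'\to\pi$ as $\rho\to0$, and $\pi'$ is regular for small $\rho$.

The point $x_0$ is feasible for $\pi'$, and every index in $V$ is active at it. If $x\in L(\pi',\eta)$, then $h=x-x_0$ satisfies $c'(h)\le\eta$ and $A'h\ge-\eta$ on $V$. By (5),
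$$\|x-x_0\|\le\frac{1+\mu(T)+\rho}{\rho\varepsilon}\,\eta .$$
Hence $\pi'\in\Pi_W$. □

The next result describes the dual solution of most problems. It also explains why $D$ is posed over all measures rather than in Haar's form.

**THEOREM 3.5** *Under the assumptions of Theorem 3.4, let $T$ be metrizable. Then the well-posed parameters whose dual solution is unique and has infinite support form a residual subset of $\Pi_B$.*

*Proof* Since $\Pi_R$ is open and dense in $\Pi_B$, we may work in $\Pi_R$.

Fix $f\in\mathcal C(T)$ and $k\in\mathbb N$. Consider the regular parameters that have two dual solutions with $\mu(f)-\mu'(f)\ge1/k$. They form a closed subset of $\Pi_R$, by Lemma 2.2(iii). For a regular $(A,b,c)$, the function $\tau\mapsto v(A,b+\tau f,c)$ is convex near $0$. If $\mu$ is a dual solution at $\tau$, then $\mu(f)$ is a subgradient there. Since a convex function is differentiable off a countable set, the closed set in question is nowhere dense. Letting $f$ run through a countable dense subset of $\mathcal C(T)$, we obtain dual uniqueness on a residual set.

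Next, let $H_n$ be the set of regular parameters having a dual solution supported by at most $n$ points. It is closed in $\Pi_R$, by Lemma 2.2(iii) and the compactness of $T$. Take $\pi\in H_n$ and such a solution $\mu$, and form $x_0$, $s$, $V$ and $\mu_1$ as in (6). Since $V$ is infinite, it contains a set $Z$ of $n+1$ points that includes the support of $\mu_1$.

Add to $A$ a finite-rank operator of norm at most $\rho/(1+\|x_0\|)$, chosen so that the new functionals $a'_t$, $t\in Z$, are linearly independent. Put
$$b'=A'x_0-(s-\rho)^+-\rho\operatorname{dist}(\cdot,Z),\qquad \mu'=\mu_1+\rho\sum_{t\in Z}\delta_t,\qquad c'=A'^*\mu'.$$
For $\pi'=(A',b',c')$, the point $x_0$ is feasible and its set of active indices is exactly $Z$. By (1), $x_0$ and $\mu'$ are optimal, and every dual solution is carried by $Z$. By linear independence, $\mu'$ is the only dual solution. Thus $\pi'\notin H_n$. Since $\pi'\to\pi$ as $\rho\to0$, the set $H_n$ is nowhere dense. Theorem 3.4 completes the proof. □

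In a non-reflexive space, the residual set of Theorem 3.4 has empty interior.

**THEOREM 3.6** *Let $X$ be separable and non-reflexive and contain no copy of $\ell_1$. Then the parameters with an unsolvable primal problem are dense in $\Pi_R$.*

*Proof* Suppose not. Then there is a closed ball, with centre $\pi=(A,b,c)$ and radius $r>0$, that consists of regular parameters with solvable primal problem. By Lemma 2.2(ii) we may assume that their primal solutions are uniformly bounded. Write $v=v(\pi)$.

*Step 1.* Let $\|b'-b\|\le r$, and let $z\in X^{**}$ satisfy $z(A^*\mu)\ge\mu(b')$ for all $\mu\ge0$. We claim that
$$r\operatorname{dist}(z,X)\le z(c)-v(A,b',c). \tag{7}$$
The argument follows Simons' proof of James' theorem. Evaluating the assumption at a dual solution gives
$$v(A,b',c+rf)\le z(c)+rz(f)\quad\text{for all }f\in B_{X^*}. \tag{8}$$
This settles the case $z\in X$.

Otherwise let $0<d<\operatorname{dist}(z,X)$, and let $X_n$ be an increasing sequence of finite-dimensional subspaces with dense union. The norm of $z$ on $X_n^\perp$ is $\operatorname{dist}(z,X_n)>d$. So there are $f_n\in B_{X^*}\cap X_n^\perp$ with $z(f_n)\le-d$, and this sequence is weak\* null.

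Let $E$ be the union of the primal optimal sets of $(A,b',c+rf)$, $f\in B_{X^*}$. It is a bounded set of feasible points. Each functional $c+rf$ attains its infimum $v(A,b',c+rf)$ on $E$. Lemma 2.1(iv), applied to $u_n=c+rf_n$, and (8) give $v(A,b',c)\le z(c)-rd$. This proves (7).

*Step 2.* Let $N\subset T$ be closed and nowhere dense. We claim that for each $\gamma>0$ some dual feasible $\mu$ for $\pi$ satisfies
$$\mu(b)\ge v-\gamma,\qquad\mu(N)\le\gamma. \tag{9}$$
Define
$$w(c')=\sup\{\mu(b)-r\mu(N):\mu\ge0,\ A^*\mu=c'\}.$$
This function is concave and positively homogeneous, and it never equals $+\infty$ because $P$ is consistent. Near $c$ it lies between $v(A,b-r,c')$ and $v(A,b,c')$. It is therefore continuous at $c$ and has a supergradient $z\in X^{**}$ there. By homogeneity, $z(c)=w(c)$ and
$$z(A^*\mu)\ge\mu(b)-r\mu(N)\quad\text{for all }\mu\ge0. \tag{10}$$

Given $\eta>0$, choose a dual feasible $\mu$ with $\mu(b)-r\mu(N)\ge w(c)-\eta$. Then choose a continuous $\psi$ with $1_N\le\psi\le1$ and $\mu(\psi)\le\mu(N)+\eta$. By (10), Step 1 applies to $z$ and $b'=b-r\psi$. Moreover,
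$$v(A,b',c)\ge\mu(b')\ge z(c)-(1+r)\eta .$$
Thus $r\operatorname{dist}(z,X)\le(1+r)\eta$ for every $\eta>0$, and so $z\in X$.

Taking Dirac measures in (10) gives $Az\ge b$ off $N$, and hence on all of $T$. Therefore $w(c)=c(z)\ge v$. Since $\mu(b)\le v$ for every dual feasible $\mu$, the measures that nearly attain $w(c)$ satisfy (9).

*Step 3.* Take $z\in X^{**}\setminus X$ with $\|z\|\,\|A\|\le r$, and put $\zeta(t)=z(a_t)$. By Lemma 2.1(iii), $\zeta$ is the pointwise limit of a bounded sequence $Ax_n$, where $x_n\to z$ weak\*. Dominated convergence gives $z(A^*\mu)=\mu(\zeta)$ for all $\mu$. By Baire's theorem, $\zeta$ is continuous at a dense set of points.

Let $0<\gamma\le1$. The set $N$ of points where the oscillation of $\zeta$ is at least $\gamma$ is closed and nowhere dense. Take $\mu$ as in (9). By (2), $\mu(T)\le C$ with $C$ independent of $\gamma$. The lower semicontinuous envelope $\zeta_*$ satisfies $\zeta-\zeta_*\le\gamma$ off $N$ and $\zeta-\zeta_*\le2r$ on $N$. Choose a continuous $g$ with $-r\le g\le\zeta_*$ and $\mu(g)\ge\mu(\zeta_*)-\gamma$.

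Let $x_0$ be a primal solution of $\pi$. Step 1 applies to $x_0+z$ and $b'=b+g$. It gives
$$r\operatorname{dist}(z,X)\le v+\mu(\zeta)-\mu(b+g)\le(2+C+2r)\gamma.$$
Letting $\gamma\to0$ contradicts $z\notin X$. □

## 4 The obstructions to generic solvability

In this section $T$ is metrizable. Each obstruction gives a non-empty relatively open subset of $\Pi_B$ that is a Baire space and in which $\Pi_1^1$ is meagre. The existence of such a set shows that $\Pi_1^1$ is not residual in $\Pi_B$.

Let $\Omega$ be the open set of parameters for which $Ay>0$ on $T$ for some $y\in X$, and put $\Delta=\Omega\cap\Pi_B$. The Slater condition holds throughout $\Omega$, so
$$\Delta=\{\pi\in\Omega:c\in M\}.$$
This set is non-empty, and membership in it does not depend on $b$. Since $\mu(Ay)=c(y)$, the masses of the dual feasible measures are locally uniformly bounded on $\Omega$. By weak\* compactness, $\Delta$ is closed in $\Omega$. Hence $\Delta$ is a Baire space, and it is open in $\Pi_B$.

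For a closed set $W\subset T$, let $A_W:X\to\mathcal C(W)$ be $A$ followed by restriction to $W$.

**LEMMA 4.1** *(i) Let $Q:X\to Y$ be a non-injective operator between Banach spaces with $Q(B_X)\supset\kappa B_Y$. If $\|A-Q\|<\kappa/2$, then $A$ is surjective and non-injective.*

*(ii) Let $O\subset\Pi$ be open and $W\subset T$ closed. Suppose that $A_W$ is not an embedding for any $\pi\in O$. Then the parameters with a dual feasible measure carried by $W$ form a meagre subset of $O$.*

*(iii) Let $J\in\mathcal L(X,\mathcal C(T))$ satisfy $\|(Jx)^-\|\ge\|x\|$ for all $x$. If $\|A-J\|<1/8$ and $\|b+1\|<1/8$, then $(A,b,c)$ is regular for every $c$. Each feasible $x$ satisfies $\|x\|\le9/7$, and $(Jx)(t)\le-5/8$ at every index $t$ active at $x$.*

*Proof* (i) By successive approximation, each $y\in Y$ has a preimage under $A$ of norm at most $2\|y\|/\kappa$. Let $h$ be a unit vector in $\ker Q$. Then $Ah$ has a preimage of norm less than $1$, so $A$ is not injective.

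(ii) By weak\* compactness, the parameters admitting such a measure of mass at most $n$ form a closed set. Suppose that this set had an interior point in $O$. At that point the range of $A_W^*$ would contain a ball, and so would equal $X^*$. Then $A_W$ would be an embedding.

(iii) The origin is a Slater point. A feasible $x$ satisfies $Jx\ge-9/8-\|x\|/8$, whence $\|x\|\le9/7$. The parameters in question thus form an open subset of $\Pi_1$, so they are regular. At an active index, $(Jx)(t)\le-7/8+\|x\|/8\le-5/8$. □

**PROPOSITION 4.2** *If $X$ does not embed in $\mathcal C(T)$, then $\Pi_1^1\cap\Delta$ is meagre in $\Delta$.*

*Proof* Let $\varphi\in\mathcal C(T)$ be non-zero, with $0\le\varphi\le1$. Let $G_\varphi$ be the interior, relative to $\Delta$, of the set of parameters whose dual feasible measures all satisfy $\mu(\varphi)>0$. We show that $G_\varphi$ is dense in $\Delta$.

Take $\pi\in\Delta$, a dual feasible $\mu$, and $\varepsilon>0$. Since $A$ is not an embedding, there is a unit vector $h$ with $\|Ah\|<\varepsilon$. Choose $f\in B_{X^*}$ with $f(h)=1$ and a point $t$ with $\varphi(t)>0$. Put
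$$A'x=Ax+f(x)(\varepsilon\varphi-Ah),\qquad c'=A'^*(\mu+\varepsilon\delta_t).$$
Then $\pi'=(A',b,c')\to\pi$ as $\varepsilon\to0$, and $\pi'\in\Delta$ for small $\varepsilon$. Also $A'h=\varepsilon\varphi$ and $c'(h)>0$. If $\pi''\in\Delta$ is near $\pi'$ and $\mu''$ is dual feasible for it, the local bound on the masses gives
$$\varepsilon\mu''(\varphi)=c''(h)+\mu''\big((A'-A'')h\big)>0.$$
So $\pi'\in G_\varphi$.

Let $G$ be the intersection of countably many sets $G_\varphi$, chosen so that the sets $\{\varphi>0\}$ form a base of $T$. It is residual in $\Delta$. For $\pi\in G$ every dual solution has full support, so every primal solution satisfies $Ax=b$. Thus $G\cap\Pi_1^1$ is covered by the relatively closed sets
$$E_n=\{\pi\in\Delta:b\in\operatorname{cl}A(nB_X)\},\qquad n\in\mathbb N.$$

Suppose that $\pi$ lies in the relative interior of $E_n$. Since $b$ can be varied freely in $\Delta$, the set $\operatorname{cl}A(nB_X)$ contains a ball. Hence $A$ is surjective. It is not an embedding, so it has a non-trivial kernel, on which $c\in M$ vanishes. The primal optimal set is then empty or unbounded. Consequently $G\cap\Pi_1^1$ lies in the union of the relative boundaries of the sets $E_n$, which is meagre. □

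**PROPOSITION 4.3** *Let $T$ be uncountable, and let $X$ be separable and contain a copy of $\ell_1$. Then the surjective non-injective operators form a non-empty open subset of $\mathcal L(X,\mathcal C(T))$. The bounded parameters with such an operator form a non-empty open subset of $\Delta$ that is disjoint from $\Pi_1^1$.*

*Proof* Compose the surjection of Lemma 2.1(ii) with the restriction $\mathcal C[0,1]\to\mathcal C[0,\frac12]$, and then with an isomorphism onto $\mathcal C(T)$. Such an isomorphism exists by Milutin's theorem [1, Section 4.4]. The result is a surjective non-injective operator $Q$. These operators form an open set by Lemma 4.1(i).

The corresponding bounded parameters lie in $\Delta$, and they include $(Q,0,0)$. For each of them $c$ vanishes on $\ker A\ne\{0\}$. So the primal optimal set is empty or unbounded. □

**PROPOSITION 4.4** *If $X$ embeds in $\mathcal C_0(T\setminus K)$, then there is a non-empty open set $O\subset\Pi_R$ in which the parameters with a solvable primal problem are meagre.*

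*Proof* For a countable ordinal $\xi\ge1$, let $L_\xi=[1,\omega^\xi)$. A finite disjoint union of copies of $L_\xi$ is homeomorphic to $L_\xi$. This follows from Lemma 2.1(v), because the $\xi$-th derived set of its one-point compactification is the point at infinity. Now $\mathcal C[1,\omega^\xi m]$ is isomorphic to $(\mathcal C_0(L_\xi)\oplus\mathbb R)^m$, which embeds in $\mathcal C_0(L_\xi)^{2m}$. Hence
$$\mathcal C[1,\omega^\xi m]\ \text{ embeds in }\ \mathcal C_0(L_\xi). \tag{11}$$

The one-point compactification of $T\setminus K$ is countably infinite, so it is homeomorphic to some $[1,\omega^\alpha m]$. By (11), $X$ embeds in $\mathcal C_0(L_\alpha)$. Removing a point $p$ from $[1,\omega^\alpha m]$ leaves an open copy of $L_\alpha$: take $(p,\omega^\alpha)$ if $p<\omega^\alpha$, and $L_\alpha$ itself otherwise. So we may regard $L_\alpha$ as an open subset of $T$.

Let $\xi\in[1,\alpha]$ be the least ordinal such that $X$ embeds in $\mathcal C_0(L_\xi)$. For $\beta<\omega^\xi$, the interval $W_\beta=[1,\beta]$ is either finite or homeomorphic to some $[1,\omega^{\xi'}m']$ with $1\le\xi'<\xi$. By (11) and the minimality of $\xi$, the space $X$ does not embed in $\mathcal C(W_\beta)$.

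Split $L_\xi$ into two open copies of itself. Place an embedding of $X$ on one copy and its negative on the other. After scaling, we obtain $J:X\to\mathcal C_0(L_\xi)\subset\mathcal C(T)$ with $\|(Jx)^-\|\ge\|x\|$. Let $O$ be the open set of parameters described in Lemma 4.1(iii).

Suppose that $\pi\in O$ has a primal solution $x$. Its dual solutions are carried by $\{Jx\le-5/8\}$. This is a compact subset of $L_\xi$, so it lies in one of the countably many sets $W_\beta$. Lemma 4.1(ii) finishes the proof. □

In Proposition 4.3, the obstruction concerns the boundedness of the optimal set. The next example shows that, in the presence of $\ell_1$, existence itself can fail for most problems in an open subset of $\Pi_R$, even if $T$ has no isolated points.

*Example 4.5* Let $X=\mathcal C[0,1]$, $T=[0,1]\times\{-1,1\}$, $(Jx)(t,i)=i\,x(t)$ and $\bar c(x)=x(0)-x(1)$. Let $O$ be the open ball of radius $1/8$ around $(J,-1,\bar c)$. Lemma 4.1(iii) applies to its elements.

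For each $\pi\in O$, the function $y(t)=\frac34(2t-1)$ is feasible and $c(y)<-1.4$. A feasible $x$ with $|x|\ge1/4$ everywhere has constant sign, so
$$c(x)\ge-\left(\tfrac97-\tfrac14\right)-\tfrac9{56}>-1.2.$$
Thus every primal solution $x$ satisfies $\min|x|<1/4$.

Let $(x_j)$ be dense in $X$, and put $W_j=\{Jx_j\le-1/2\}$. If $x$ is a primal solution and $\|x-x_j\|\le1/8$, then $W_j$ contains the active indices and $\min|x_j|<1/2$. Whenever the last inequality holds, $W_j$ projects homeomorphically onto a proper closed subset of $[0,1]$. Then $J_{W_j}$ is non-injective and, by Tietze's theorem, maps the unit ball onto the unit ball. By Lemma 4.1(i), $A_{W_j}$ is non-injective throughout $O$. By Lemma 4.1(ii), the parameters with a solvable primal problem are meagre in $O$.

## 5 The characterization of generic solvability

**THEOREM 5.1** *Let $X$ be an infinite-dimensional Banach space, and let $T$ be an infinite compact metric space with perfect kernel $K$. The following statements are equivalent:*

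*(i) $\Pi_1^1$ is residual in $\Pi_B$.*

*(ii) The well-posed parameters with a unique dual solution are residual in $\Pi_B$.*

*(iii) $T$ is uncountable, and $X$ is separable, contains no copy of $\ell_1$, and does not embed in $\mathcal C_0(T\setminus K)$.*

*When they hold, $\Pi_B$ is a Baire space.*

*Proof* Theorem 3.5 shows that (iii) implies (ii). Since $\Pi_W\subset\Pi_1^1$, (ii) implies (i).

Assume (i). By Proposition 4.2, $X$ embeds in $\mathcal C(T)$, so it is separable. By Proposition 4.4, it does not embed in $\mathcal C_0(T\setminus K)$. These two function spaces must therefore differ, so $K\neq\emptyset$ and $T$ is uncountable. By Proposition 4.3, $X$ contains no copy of $\ell_1$.

Under (iii), Theorem 3.4 gives a dense completely metrizable subspace of $\Pi_B$. Hence $\Pi_B$ is a Baire space. □

**THEOREM 5.2** *Let $X$ and $T$ be as in Theorem 5.1. Then $\Pi_1^1$ contains a relatively open dense subset of $\Pi_B$ if and only if $T$ is uncountable and $X$ is separable and reflexive.*

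*Proof* Suppose that the latter conditions hold. By Lemma 2.2 and Corollary 3.2, $\Pi_R$ is open and dense in $\Pi_B$. The level sets of a regular problem are closed, convex and bounded, and hence weakly compact. So $\Pi_R\subset\Pi_1^1$.

Conversely, an open dense set is residual, so Theorem 5.1(iii) holds. The open dense set meets the non-empty open set $\Pi_R$. Hence some ball in $\Pi_R$ consists of solvable problems. By Theorem 3.6, $X$ is reflexive. □

If $T$ has no isolated points, then $\mathcal C_0(T\setminus K)=\{0\}$, and the two theorems give Table 1. In this case the same condition on $X$ also decides whether stable primal-dual consistency is dense among the primal-dual consistent problems.

**COROLLARY 5.3** *Let $X$ be infinite-dimensional, and let $T$ be an infinite compact metric space without isolated points. The following statements are equivalent:*

*(i) $X$ is separable and contains no copy of $\ell_1$.*

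*(ii) $\Pi_1^1$ is residual in $\Pi_B$.*

*(iii) $\operatorname{int}\Pi_1$ is dense in $\Pi_1$.*

*(iv) The embeddings are dense in $\mathcal L(X,\mathcal C(T))$.*

*Proof* Statements (i) and (ii) are equivalent by Theorem 5.1, and (i) implies (iii) by Corollary 3.2.

Every parameter $(A,0,0)$ belongs to $\Pi_1$. Moreover, the operator of a regular parameter is an embedding, as we see by applying (3) to whichever of $\pm x$ has non-positive cost. So (iii) implies (iv).

Finally, (iv) implies that $X$ is separable, and Proposition 4.3 then excludes a copy of $\ell_1$. □

*Example 5.4* Let $X=c_0$ and let $T$ be an infinite compact metric space. The isolated points of $T$ are dense in $T\setminus K$. So $\mathcal C_0(T\setminus K)$ is finite-dimensional if there are finitely many of them, and it contains $c_0$ otherwise. By Theorem 5.1, $\Pi_1^1$ is residual in $\Pi_B$ exactly when $T$ has finitely many isolated points. Thus most bounded problems are well posed for $T=[0,1]$, while this is false for $T=[0,1]\cup\{-1/k:k\in\mathbb N\}$.

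Two questions remain open. For non-metrizable $T$, Theorem 3.4 gives a sufficient condition but not a characterization. If boundedness of the optimal sets is not required, we do not know which separable spaces containing $\ell_1$ have residual primal-dual solvability over every compact metric space without isolated points. Example 4.5 shows that $\mathcal C[0,1]$ is not one of them.

## References

[1] Albiac, F., Kalton, N.J., 2006, *Topics in Banach Space Theory* (New York: Springer)

[2] Anderson, E.J., Nash, P., 1987, *Linear Programming in Infinite-Dimensional Spaces* (Chichester: Wiley)

[3] Becerra Guerrero, J., López-Pérez, G., Rueda Zoca, A., 2014, Octahedral norms and convex combination of slices in Banach spaces, *J. Funct. Anal.* **266**, 2424–2435; arXiv:1309.3866

[4] Bourgin, R.D., 1983, *Geometric Aspects of Convex Sets with the Radon–Nikodým Property*, Lecture Notes in Math. **993** (Berlin: Springer)

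[5] Cánovas, M.J., López, M.A., Mordukhovich, B.S., Parra, J., 2009, Variational analysis in semi-infinite and infinite programming, I: Stability of linear inequality systems of feasible solutions, *SIAM J. Optim.* **20**, 1504–1526

[6] Christov, G., Todorov, M.I., 1988, Semi-infinite optimization. Existence and uniqueness of the solution, *Math. Balk.* **2**, 182–191

[7] Ghoussoub, N., Godefroy, G., Maurey, B., Schachermayer, W., 1987, Some topological and geometrical structures in Banach spaces, *Mem. Amer. Math. Soc.* **70**, no. 378

[8] Goberna, M.A., López, M.A., Ridolfi, A.B., Vera de Serio, V.N., 2020, A note on primal-dual stability in infinite linear programming, *Optim. Lett.* **14**, 2247–2263

[9] Goberna, M.A., Todorov, M.I., 2008, Generic primal-dual solvability in continuous linear semi-infinite programming, *Optimization* **57**, 239–248

[10] Goberna, M.A., Todorov, M.I., 2009, Primal-dual stability in continuous linear optimization, *Math. Programming* **116**, 129–146

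[11] Ioffe, A.D., Lucchetti, R.E., 2005, Typical convex program is very well posed, *Math. Programming* **104**, 483–499

[12] Ioffe, A.D., Lucchetti, R.E., Revalski, J.P., 2004, Almost every convex or quadratic programming problem is well posed, *Math. Oper. Res.* **29**, 369–382

[13] Ioffe, A.D., Zaslavski, A.J., 2000, Variational principles and well-posedness in optimization and calculus of variations, *SIAM J. Control Optim.* **38**, 566–581

[14] López, M.A., Ridolfi, A.B., Vera de Serio, V.N., 2012, On coderivatives and Lipschitzian properties of the dual pair in optimization, *Nonlinear Anal.* **75**, 1461–1482

[15] Odell, E., Rosenthal, H.P., 1975, A double-dual characterization of separable Banach spaces containing $\ell^1$, *Israel J. Math.* **20**, 375–384

[16] Pełczyński, A., 1968, On Banach spaces containing $L_1(\mu)$, *Studia Math.* **30**, 231–246

[17] Semadeni, Z., 1971, *Banach Spaces of Continuous Functions* (Warsaw: PWN)

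[18] Shapiro, A., 2001, On duality theory of conic linear problems. In: M.A. Goberna and M.A. López (Eds.) *Semi-Infinite Programming: Recent Advances*, 135–165 (Dordrecht: Kluwer)

[19] Simons, S., 1972, A convergence theorem with boundary, *Pacific J. Math.* **40**, 703–708

[20] Stegall, C., 1978, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* **236**, 171–176

[21] Todorov, M.I., 1985–86, Generic existence and uniqueness of the solution set to linear semi-infinite optimization problems, *Numer. Funct. Anal. Optim.* **8**, 541–556

[22] Veech, W.A., 1971, Short proof of Sobczyk's theorem, *Proc. Amer. Math. Soc.* **28**, 627–628
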